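\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{The Value Functions of Recursive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize, up to uniform approximation on $[0,1)$, the normalized value functions of finite recursive Markov decision processes. For rational data we determine exactly their possible sets of limit points as the discount factor tends to 1. The limit value need not exist, even when the stack is a single counter.
\end{abstract}

\section{Introduction}

Recursive Markov decision processes are finite Markov decision processes equipped with a stack (Etessami and Yannakakis, 2015). They model controlled programs with procedure calls and, when the stack is a counter, controlled queues (Br\'azdil et al., 2010). We ask what the normalized discounted value $v_\lambda$ of such a process can look like as a function of the discount factor $\lambda$.

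For processes without a stack, Lehrer, Solan, and Solan (2016) showed that the value functions are exactly the finite maxima of rational functions whose poles obey certain restrictions. With a stack but without decisions, the value is determined by a finite system of polynomial equations (Br\'azdil et al., 2008). In both cases $v_\lambda$ converges as $\lambda\to1$. It also converges in finite stochastic games (Bewley and Kohlberg, 1976), in finite decision processes with partial observation (Rosenberg, Solan, and Vieille, 2002), and in decision processes with finitely many states and arbitrary action sets (Renault, 2011).

We show that this regularity disappears when a stack is combined with decisions. In every decision problem with bounded payoffs, the value is a bounded, Lipschitz, semiconvex function of $\ln\frac1{1-\lambda}$. Our main result is the converse, up to closure: every such function is a uniform limit of value functions of recursive processes with five states and uniformly bounded payoffs. Thus the value of \emph{any} decision problem with payoffs in $[-1,1]$, on any state space, can be matched to any precision, at all discount factors simultaneously, by a finite recursive process whose payoffs are bounded by an absolute constant. The transition probabilities are real numbers, and the number of stack symbols depends on the precision. The passage to the closure cannot be avoided.

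For rational data we give an exact description of the limit points. In particular, the limit values are precisely the limits of convergent computable sequences of rationals. By comparison, the limit values of finite stochastic games with rational data are the real algebraic numbers (see Asadi and Chatterjee, 2026), and those of partially observed processes are suprema of computable sequences (Chatterjee, Saona, and Ziliotto, 2022). Finally, we show that the limit may fail to exist in the two standard subclasses: processes with one state, also called single-exit processes, and processes with one counter.

The closest earlier results are of two kinds. Etessami and Yannakakis (2015) proved that optimal termination probabilities of recursive processes cannot be approximated algorithmically. For that objective the discounted value is monotone in $\lambda$, so it converges. We borrow their device of writing a word on the stack and then running a probabilistic automaton on it. Vigeral (2013) and Ziliotto (2016) constructed two-player games whose values oscillate, and Sorin and Vigeral (2015) traced the oscillation to a competition between two rates of order $\sqrt{1-\lambda}$. Our examples use this mechanism. We also use nested critical procedures as clocks (Br\'azdil et al., 2015), Turakainen's (1969) conversion of signed automata into stochastic ones, Rabin's (1963) coding of a set by the digits of a real number, and the checking of equalities by squares (see Blondel and Canterini, 2003). The main new step is to feed the signed output of an automaton into the drift of a nearly critical branching process. This lets each scale of patience read a different piece of the data.

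\section{The Model and the Main Theorems}

\begin{definition}
A \emph{recursive Markov decision process}, or simply a \emph{process}, is a tuple $(S,\Gamma,\mu,A,r,q)$ where
\begin{itemize}
\item $S$ is a finite set of states and $\Gamma$ is a finite set of stack symbols. A \emph{position} is a pair in $S\times\Gamma^*$. The top of the stack is its leftmost symbol.
\item $\mu$ is a finitely supported distribution over initial positions.
\item $A(s,X)$ is a finite nonempty set of actions, for every $(s,X)\in S\times\Gamma$.
\item $r(s,X,a)$ is a real payoff.
\item $q(\cdot\mid s,X,a)$ is a finitely supported distribution over $S\times\Gamma^*$.
\end{itemize}
Every stack ends with a symbol $\bot$ that is never removed.
\end{definition}

Suppose that at stage $n$ the state is $s$ and the top symbol is $X$. The decision maker, who observes the whole history, picks $a\in A(s,X)$ and receives $r_n=r(s,X,a)$. A pair $(s',u)$ is drawn from $q(\cdot\mid s,X,a)$, the state becomes $s'$, and $X$ is replaced by the word $u$. We write $X\to u$, and denote the empty word by $\emptyset$. The \emph{value} is
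\[
v_\lambda:=\sup_\sigma\ \E_{\mu,\sigma}\Big[(1-\lambda)\sum_{n\ge1}\lambda^{n-1}r_n\Big],\qquad \lambda\in[0,1),
\]
where $\sigma$ ranges over all strategies. By Blackwell (1965), the Bellman equation holds on the set of positions, and there is a pure optimal strategy that depends only on the position.

A process is \emph{rational} if all its payoffs and probabilities are rational. It has \emph{one counter} if $\Gamma=\{1,\bot\}$, the initial stack is $\bot$, and the height of the stack changes by at most one at each stage.

\begin{notation}
Throughout, $\eps:=1-\lambda$ and $\tau:=\ln(1/\eps)$. We regard functions of $\lambda\in[0,1)$ also as functions of $\tau\in[0,\infty)$. A bar denotes closure under uniform convergence on this whole range.

(i) $\calV$ is the set of value functions of processes, and $\calV_R$ is the set of value functions of processes with payoffs in $[-R,R]$.

(ii) $\calF_L$ is the set of functions $\phi$ of $\tau$ such that $|\phi|\le L$, $\phi$ is $L$-Lipschitz, and $\phi(\tau)+L\tau^2$ is convex.
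\end{notation}

The necessary conditions use nothing about the model.

\begin{proposition}\label{prop:1}
The value function of any decision problem with payoffs in $[-R,R]$ is in $\calF_{3R}$. In particular, $\overline{\calV_R}\subseteq\calF_{3R}$.
\end{proposition}

\begin{proof}
The derivatives in $\tau$ of the weight $p_n=\eps\lambda^{n-1}$ are
\begin{align*}
p_n'&=-\eps\lambda^{n-1}+(n-1)\eps^2\lambda^{n-2},\\
p_n''&=\eps\lambda^{n-1}-3(n-1)\eps^2\lambda^{n-2}+(n-1)(n-2)\eps^3\lambda^{n-3}.
\end{align*}
Hence $\sum_n|p_n'|\le2$ and $\sum_n|p_n''|\le6$, and the payoff of every strategy is in $\calF_{3R}$. This set is closed under suprema and uniform limits.
\end{proof}

Our main result is that, up to uniform approximation, there are no other conditions.

\begin{theorem}\label{thm:1}
\begin{enumerate}
\item[a)] There is an absolute constant $K_0$ such that $\calF_L\subseteq\overline{\calV_{K_0L}}$ for every $L>0$. Hence a function is a uniform limit of value functions of processes with uniformly bounded payoffs if and only if it is in $\calF_L$ for some $L$.
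\item[b)] $\overline{\calV}$ is the set of all bounded uniformly continuous functions of $\tau$.
\end{enumerate}
In both parts the approximating processes can be taken to have five states.
\end{theorem}

Since $v_\lambda$ is bounded and continuous, its limit points as $\lambda\to1$ form a compact interval. We call it the \emph{limit set} of the process.

\begin{theorem}\label{thm:2}
An interval is the limit set of a rational process if and only if it equals $[\liminf_k c_k,\limsup_k c_k]$ for some bounded computable sequence $(c_k)$ of rationals. Deciding whether $\lim_{\lambda\to1}v_\lambda$ exists for a given rational process is $\Pi^0_3$-complete.
\end{theorem}

\begin{theorem}\label{thm:3}
There are a rational process with one state and a rational process with one counter whose limit set is $\big[(1+3/\sqrt2)^{-1},\,1/3\big]$.
\end{theorem}

If $f\in\calV$, $a\ge0$, and $c\in\mathbb R$, then $af+c\in\calV$: apply the same affine map to the payoffs. The next lemma adapts Lemma~1 of Lehrer, Solan, and Solan (2016).

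\begin{lemma}\label{lem:max}
If $f_1,\dots,f_n$ are value functions of processes with at most five states and payoffs in $[-R,R]$, then so is $\max_i f_i$.
\end{lemma}

\begin{proof}
Give the processes a common set of states and disjoint sets of symbols, and treat their bottom symbols as ordinary symbols. Start from a new symbol $I$ above a new bottom symbol. An action at $I$ consists of an index $i$ and an action for each initial position of process $i$. Its payoff is the resulting expected first payoff in process $i$. The new state and the word that replaces $I$ are distributed as the resulting second position of process $i$. The Bellman equation gives the claim.
\end{proof}

\section{Clocks and the Proof of Theorem \ref{thm:3}}\label{sec:clocks}

The \emph{duration} of a symbol on top of the stack is the number of stages until the symbol below it is uncovered. We use the following four symbols, which offer no choice and do not affect the state. The alternatives in each rule are equally likely.
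\[
\begin{array}{llll}
C\to\emptyset\text{ or }CC &\text{(payoff 0)},\qquad& C'\to\emptyset\text{ or }C'C'&\text{(payoff 1)},\\
Z\to Z&\text{(payoff 0)},& G\to C'\text{ or }C'GG&\text{(payoff 1)}.
\end{array}
\]
We speak of \emph{ruin} when $Z$ reaches the top.

Let $\beta_C$ and $\beta_G$ be the expectations of $\lambda^{\text{duration}}$ for $C$ and $G$. The normalized payoffs collected during $C'$ and during $G$ are $1-\beta_C$ and $1-\beta_G$. We have
\begin{equation}\label{eq:clock}
\beta_C=\lambda\,\frac{1+\beta_C^2}2,\qquad \beta_G=\lambda\beta_C\,\frac{1+\beta_G^2}2.
\end{equation}
The equation $\beta=a(1+\beta^2)/2$ gives $(1-\beta)^2=2\beta(1-a)/a$. Therefore, as $\lambda\to1$,
\begin{equation}\label{eq:scales}
1-\beta_C\sim\sqrt{2\eps},\qquad \delta:=1-\beta_G\sim(8\eps)^{1/4},\qquad 1-\beta_C\sim\delta^2/2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Both processes run in rounds, and in each round the decision maker in effect selects an integer $\ell\ge0$. Payoffs are 0 unless stated otherwise.

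\emph{One state.} Use the symbols $C'$ and $Z$, and two new symbols $X$ and $Y$. The initial stack is $XZ\bot$. With equally likely alternatives, the rules are
\[
X\xrightarrow{\ \text{wait}\ }XY\text{ or }XZ,\qquad X\xrightarrow{\ \text{go}\ }C',\qquad Y\to\emptyset\text{ or }XZ.
\]
Nothing below a symbol $Z$ matters, so a new round starts whenever the stack begins with $XZ$. Within a round, a pure strategy waits $\ell$ times and then goes. Put $p=2^{-\ell}$. The symbol $C'$ is run with probability $p$, and ruin occurs with probability $p^2$. Each unpaid stage before ruin, except the one with the action ``go'', starts a new round with probability $1/2$. The number of these stages in a round therefore has geometric tails, uniformly in $\ell$, and its mean tends to 2 as $\ell\to\infty$.

\emph{One counter.} The decision maker raises the counter from 0 to a level $\ell$ of his choice and then stops. The state becomes $a_1$ with probability $1/2$, $b_1$ with probability $1/12$, and $o$ otherwise. The counter now decreases by one at each stage. During the descent, the state advances along $a_1\to a_2\to o$ with probability $1/2$ per stage, and along $b_1\to b_2\to o$ with probability $3/4$ per stage. Put $p=2^{-\ell-1}$. When the counter reaches 0, the state is $a_2$ with probability $\ell p$ and $b_2$ with probability $\ell p^2$. State $b_2$ leads to ruin, which here is an absorbing state. State $a_2$ starts a symmetric random walk of the counter from 1, with payoff 1 per stage until it hits 0. This walk has the same duration as $C'$. Unless ruin occurs, a new round follows. A round has $2\ell+O(1)$ unpaid stages.

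\emph{The value.} Waiting forever, or raising the counter forever, earns nothing in the round. Let $P_\ell$ be the expected normalized payoff in a round. Let $D_\ell$ be the expectation of $\lambda^{\text{length of the round}}$, where ruin counts as infinite length. Then $v_\lambda=\sup_\ell P_\ell/(1-D_\ell)$. Put $z_\ell=p/\sqrt{2\eps}$. We claim that, uniformly in $\ell$,
\begin{equation}\label{eq:ratio}
\frac{P_\ell}{1-D_\ell}=\frac{z_\ell}{1+z_\ell+z_\ell^2}+o(1).
\end{equation}
It suffices to check this along sequences $(\ell,\eps)$ with $\eps\to0$ of three kinds. If $\ell$ is fixed, or if $\ell\ge\eps^{-1/2}$, both sides tend to 0. If $\ell\to\infty$ and $\ell\eps\to0$, then
\[
P_\ell\sim m\,p\sqrt{2\eps},\qquad 1-D_\ell\sim m\,\big(2\eps+p\sqrt{2\eps}+p^2\big),
\]
where $m=1$ in the first process and $m=\ell$ in the second. This proves \eqref{eq:ratio}.

The numbers $z_\ell$ form a geometric sequence with ratio $1/2$, whose first term tends continuously to infinity. Thus $\min_\ell(z_\ell+1/z_\ell)$ oscillates between $2$ and $3/\sqrt2$, and the theorem follows.
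\end{proof}

\section{Processes Driven by Weighted Automata}

In these examples all scales of patience look alike, up to a periodic factor. We now let an automaton determine what happens at each scale.

Let $\Sigma$ be a finite alphabet. A function $f:\Sigma^*\to\mathbb R$ is \emph{recognizable in dimension $d$} if
\[
f(w)=xM_wy,\qquad M_w:=M_{w_1}\cdots M_{w_{|w|}},
\]
for a row vector $x$, a column vector $y$, and $d\times d$ matrices $(M_j)_{j\in\Sigma}$. It is \emph{positively recognizable} if all entries are nonnegative. Direct sums and tensor products show that both classes are closed under sums and products.

\subsection{A probabilistic test}

A \emph{test} is a finite probabilistic automaton that reads a word and then announces \emph{split}, \emph{ruin}, or \emph{done}, with probabilities that depend on its last state. The next lemma is a variant of Turakainen's (1969) construction.

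\begin{lemma}\label{lem:test}
Let $f$ be recognizable in dimension $d$, and let $g$ be positively recognizable in dimension $d'$. There is $\theta_0\in(0,1/2]$, depending only on $d$, $d'$, and a bound on the entries, with the following property. For all $\theta,\rho\in(0,\theta_0]$ there is a test with $d+d'+1$ states such that on every word $w$,
\[
\Pr(\text{split})=\tfrac12\big(1-\rho\theta^{|w|}f(w)\big),\qquad
\Pr(\text{ruin})=\tfrac12\rho^2\theta^{2|w|}g(w).
\]
\end{lemma}

\begin{proof}
Let the rows of $Q$ be a rational basis of the vectors in $\mathbb R^{d+1}$ with sum 0, and let $Q'=Q^T(QQ^T)^{-1}$. Replace $x,M_j,y$ by $xQ,\ Q'M_jQ,\ Q'y$. This represents $f$ in dimension $d+1$, and now $x$, $y$, and all rows and columns of each $M_j$ have sum 0. Write $g(w)=x'M'_wy'$ with nonnegative entries.

The test has $d'$ \emph{risky} states and $d+1$ \emph{safe} states. Its initial distribution is $\rho x'$ on the risky states, and $\sqrt\rho\,x$ plus a constant vector on the safe states. On reading $j$, it moves among the risky states according to $\theta^2M'_j$, and the remaining mass is spread evenly over the safe states. It moves among the safe states according to $U+\theta M_j$, where all entries of $U$ are $1/(d+1)$. By induction, the distribution after reading $w$ is $\rho\theta^{2|w|}x'M'_w$ on the risky states, and $\sqrt\rho\,\theta^{|w|}xM_w$ plus a constant vector on the safe states.

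A safe state $i$ announces split with probability $\frac12(1-\sqrt\rho\,y_i)$, and never announces ruin. A risky state $i$ announces split with probability $\frac12$ and ruin with probability $\frac12\rho y'_i$. The remaining probability goes to done. For small $\theta$ and $\rho$ all these are probability distributions. The two formulas follow, because $y$ has sum 0.
\end{proof}

\subsection{From the test to the value}

For $a\le1$ and $z\ge0$ let $k(a,z)$ be the positive root of
\begin{equation}\label{eq:root}
k^2+2azk-z^2=1,
\end{equation}
and define
\[
b(a,z):=\frac1{1+\min\{1,k(a,z)\}},\qquad B(a):=\frac1{1+(1+a^2)^{-1/2}}.
\]
The function $b$ is nondecreasing in $a$ and is at least $1/2$. It equals $1/2$ unless $0<z<2a$, and so it is uniformly continuous. Equation \eqref{eq:root} can be written as $(1+a^2)k^2=1+(z-ak)^2$. Hence for $a\in[0,1]$ we have $\max_zb(a,z)=B(a)$, and for $a>0$ the maximum is attained only at $z=a/\sqrt{1+a^2}$.

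\begin{proposition}\label{prop:2}
Let $h\le1$ be recognizable and let $\xi\le1$ be positively recognizable. Assume that for every length there is a word with $\xi(w)h(w)\ge0$. Let $\theta_0$ be given by Lemma \ref{lem:test} for $f=\xi h$ and $g=\xi^2$, and let $\theta,\rho\in(0,\theta_0]$. Then there is a process with payoffs in $\{0,1\}$ such that for all $\lambda$,
\begin{align}
&\Big|v_\lambda-\sup_w\, b\Big(h(w),\frac{\rho\theta^{|w|}\xi(w)}{(8\eps)^{1/4}}\Big)\Big|\le e(\lambda),\label{eq:main}\\
&v_\lambda\le\tfrac12+\rho/\eps^2.\label{eq:crude}
\end{align}
Here $e(\lambda)\to0$ as $\lambda\to1$, and $e$ does not depend on $h,\xi,\theta,\rho$. If $\xi\equiv1$ and $h$ has dimension $d$, the process has $d+2$ states. It is rational if $\theta$, $\sqrt\rho$, and the representations of $h$ and $\xi$ are rational.
\end{proposition}

\begin{proof}
The process alternates between an unpaid \emph{job} $J$ and the paid clock $G$. The job is a branching process, which the decision maker can make subcritical at the price of a risk of ruin.

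The states are those of the test. The symbols are those of Section \ref{sec:clocks}, the letters of $\Sigma$, and $J,W,O,\bot$. The initial stack is $\bot$, and only $G$ and $C'$ have payoff 1. The new rules are the following.
\begin{itemize}
\item $\bot\to JG\bot$ and $J\to CWO$.
\item At $W$ the decision maker either picks a letter $j$, and then $W\to Wj$, or stops. If he stops, $W$ is removed and the state is drawn from the initial distribution of the test.
\item A letter on top is removed, and the state moves as in the test.
\item At $O$ the test announces its outcome. Split gives $O\to JJ$, ruin gives $O\to Z$, and done gives $O\to\emptyset$.
\end{itemize}

Let $\beta$ be the supremum over strategies of $\E[\lambda^{\text{duration of }J}]$, where $\lambda^\infty=0$. It does not depend on the state in which the job starts. A job pays nothing and all values are nonnegative, so
\begin{equation}\label{eq:v}
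v_\lambda=\lambda\beta\,(\delta+\beta_Gv_\lambda).
\end{equation}
No random move occurs while a word is being written. A pure strategy therefore either selects a word $w$, or writes forever, which is useless. Apart from the clock $C$, writing and testing $w$ takes $2|w|+3$ stages. Put
\[
m_w=\beta_C\lambda^{2|w|+3},\qquad z_w=\rho\theta^{|w|}\xi(w)/\delta.
\]
By Lemma \ref{lem:test} and the Bellman equation,
\begin{equation}\label{eq:bell}
\beta=\sup_w\ m_w\Big[\frac{1+\beta^2}2+\frac{1-\beta^2}2\,\delta z_wh(w)-\frac{\delta^2z_w^2}2\Big].
\end{equation}
The expression in brackets equals $\Pr(\text{done})+\beta^2\Pr(\text{split})$, so it is nonnegative.

We first prove \eqref{eq:crude}. The bracket is at most $\frac12(1+\beta^2)+\rho$, and $m_w\le\lambda\beta_C$. Comparing with \eqref{eq:clock} gives $\beta-\beta_G\le\lambda(\beta-\beta_G)^++\rho$, so $\beta\le\beta_G+\rho/\eps$. Let $v^0$ solve \eqref{eq:v} with $\beta_G$ in place of $\beta$. Then $v^0\le\beta_G/(1+\beta_G)\le\frac12$ and $v_\lambda-v^0\le\rho/\eps+\lambda(v_\lambda-v^0)^+$. This proves \eqref{eq:crude}.

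We turn to \eqref{eq:main}. All the estimates below are uniform in $h,\xi,\theta,\rho$. Put $\kappa=(1-\beta)/\delta$ and $\hat\kappa=\kappa(1+\beta)/2$. Equation \eqref{eq:bell} becomes
\begin{equation}\label{eq:bell2}
\beta=\sup_w\ m_w\Big[\beta+\frac{\delta^2}2\big(\kappa^2+2\hat\kappa z_wh(w)-z_w^2\big)\Big].
\end{equation}
For $k\ge0$ let
\[
H(k):=\max\Big\{0,\ \sup_w\big(2kz_wh(w)-z_w^2\big)\Big\}.
\]
This function is convex and satisfies $0\le H(k)\le k^2$. It is therefore continuous and nondecreasing.

Let $n=\lceil1/\delta\rceil$. By \eqref{eq:scales}, $n\eps=o(\delta^2)$, so $1/m_w-1=\frac12\delta^2(1+o(1))$ uniformly over $|w|\le n$. For these words \eqref{eq:bell2} gives
\begin{equation}\label{eq:short}
\kappa^2+2\hat\kappa z_wh(w)-z_w^2\le1+o(1).
\end{equation}
For $|w|\ge n$ we have $z_w\le2^{-n}/\delta=o(1)$. Apply \eqref{eq:short} to a word of length $n$ with $\xi(w)h(w)\ge0$. We obtain $\kappa\le1+o(1)$, and hence $\beta\to1$ and $\hat\kappa=\kappa+o(1)$. Words longer than $n$ thus contribute only $o(1)$ to $H(\hat\kappa)$, and so $\hat\kappa^2+H(\hat\kappa)\le1+o(1)$.

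On the other hand, $m_w\le\beta_C$ for all $w$, so \eqref{eq:bell2} gives $\beta\le\beta_C\big[\beta+\frac12\delta^2(\kappa^2+H(\hat\kappa))\big]$. By \eqref{eq:scales} this is the reverse inequality. Therefore
\[
\hat\kappa^2+H(\hat\kappa)=1+o(1).
\]
Let $k^*\ge0$ solve $k^2+H(k)=1$. Since $H$ is nondecreasing, $|\hat\kappa^2-(k^*)^2|=o(1)$, and so $\kappa=k^*+o(1)$. By \eqref{eq:root}, $k^*=\inf_w\min\{1,k(h(w),z_w)\}$. Finally, by \eqref{eq:v},
\[
v_\lambda=\frac{\lambda\beta\delta}{1-\lambda(1-\kappa\delta)(1-\delta)}=\frac1{1+\kappa}+o(1)=\sup_wb(h(w),z_w)+o(1).
\]
Replacing $\delta$ by $(8\eps)^{1/4}$ multiplies every $z_w$ by the same factor $1+o(1)$. This changes the supremum by $o(1)$, because $b$ is uniformly continuous and is constant for $z\ge2$.
\end{proof}

\section{The Proof of Theorem \ref{thm:1}}

We write the target function as an upper envelope of translates of one fixed peak. We then show that a single process can place this peak at an arbitrary infinite set of grid points.

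A \emph{well} is a bounded, uniformly continuous function $\psi:\mathbb R\to[0,\infty)$ that is $C^2$ near 0, satisfies $\psi(0)=0$ and $\psi''(0)>0$, and is bounded away from 0 outside every neighborhood of 0.

\begin{lemma}\label{lem:env}
For every well $\psi$ there is $K>0$ with the following property. For $\phi\in\calF_1$ put $\chi(t):=\inf_{\tau\ge0}\big(\phi(\tau)+K\psi(\tau-t)\big)$. Then
\[
\phi(\tau)=\max_{t\in\mathbb R}\big(\chi(t)-K\psi(\tau-t)\big)\qquad\forall\tau\ge0,
\]
and the maximum is attained at some $t$ with $|t-\tau|\le1$.
\end{lemma}

\begin{proof}
The inequality $\ge$ follows from the definition of $\chi$. Choose $\zeta\in(0,1]$ and $c>0$ such that $\psi''\ge c$ on $[-\zeta,\zeta]$ and $\psi\ge c$ outside this interval. Take $K\ge4/c$ so large that for every $s\in[-1,1]$ there is $u\in[-\zeta,\zeta]$ with $K\psi'(u)=-s$ and $\psi(u)\le c/2$.

Fix $\tau_0\ge0$. Let $s$ be the right derivative of $\phi$ at $\tau_0$, take the corresponding $u$, and put $t=\tau_0-u$. When $|\tau-t|\le\zeta$ we have
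\begin{align*}
\phi(\tau)&\ge\phi(\tau_0)+s(\tau-\tau_0)-(\tau-\tau_0)^2,\\
K\psi(\tau-t)&\ge K\psi(u)-s(\tau-\tau_0)+(\tau-\tau_0)^2.
\end{align*}
When $|\tau-t|>\zeta$ we have $K\psi(\tau-t)\ge K\psi(u)+2$ and $\phi(\tau)\ge\phi(\tau_0)-2$. In both cases $\phi(\tau)+K\psi(\tau-t)\ge\phi(\tau_0)+K\psi(u)$. Thus the infimum that defines $\chi(t)$ is attained at $\tau_0$.
\end{proof}

Put $\gamma:=B(1)-B(15/16)>0$, and from now on let
\[
\psi(u):=\min\big\{\gamma,\ B(1)-b(1,2^{-1/2}e^{u/4})\big\}.
\]
The function $k(1,z)=\sqrt{1+2z^2}-z$ has a nondegenerate minimum at $z=2^{-1/2}$. Hence $\psi$ is a well. It equals $\gamma$ outside a bounded interval.

\begin{lemma}\label{lem:set}
For all $m,\eta>0$ there is $t^*\ge0$ with the following property. For every nonempty set $T\subseteq m\mathbb Z\cap[t^*,\infty)$ there is a process with five states and payoffs in $[-1,1]$ whose value is within $\eta$ of $-\inf_{t\in T}\psi(\tau-t)$ for all $\tau\ge0$.
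\end{lemma}

\begin{proof}
\emph{Coding a set.} Choose an even $N\ge4$ such that $b(1,z)-b(1-N^{-2},z)\le\eta/2$ for all $z$. Given $I\subseteq\{0,1,2,\dots\}$, let $j_\ell=0$ for $\ell\in I$ and $j_\ell=N/2$ otherwise. On words over $\{0,\dots,N-1\}$ define
\[
u(\emptyset):=\sum_{\ell\ge0}j_\ell N^{-\ell-1},\qquad u(wj):=Nu(w)-j,\qquad h:=1-u^2.
\]
The vector $(1,u,u^2)$ evolves linearly. So $h$ is recognizable in dimension 3, with entries bounded in terms of $N$ alone. The word $j_0\cdots j_{\ell-1}$ has $u\in[j_\ell/N,(j_\ell+1)/N]$, and the values of $u$ on other words of length $\ell$ differ from it by integers. Hence $a_\ell:=\max_{|w|=\ell}h(w)$ satisfies
\[
a_\ell\in[1-N^{-2},1]\ \text{ if }\ell\in I,\qquad a_\ell\in[0,15/16]\ \text{ if }\ell\notin I.
\]
Apply Proposition \ref{prop:2} with $\xi\equiv1$. The process has five states, and $\theta_0$ does not depend on $I$. Put
\[
t_\ell:=\ln2+4\ln(1/\rho)+4\ell\ln(1/\theta),\quad\text{so that}\quad
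\frac{\rho\theta^\ell}{(8\eps)^{1/4}}=2^{-1/2}e^{(\tau-t_\ell)/4}.
\]
We claim that if $\rho$ is small enough, independently of $I$, then for all $\tau\ge0$,
\begin{equation}\label{eq:onecl}
\Big|\max\{v_\lambda-B(1),-\gamma\}+\inf_{\ell\in I}\psi(\tau-t_\ell)\Big|\le\eta,
\end{equation}
where the infimum over the empty set is $\gamma$.

Fix $\tau_1$ such that $e(\lambda)\le\eta/2$ for $\tau\ge\tau_1$. In that range \eqref{eq:onecl} follows from \eqref{eq:main} and the choice of $N$, because a word whose length is not in $I$ contributes at most $B(15/16)=B(1)-\gamma$. For $\tau\le\tau_1$ and small $\rho$, the maximum in \eqref{eq:onecl} equals $-\gamma$ by \eqref{eq:crude}, and the infimum equals $\gamma$ because $t_0$ is large. This proves the claim.

\emph{Covering the grid.} Choose $\theta\le\theta_0$ such that $4\ln(1/\theta)$ is a multiple of $m$. The grid $m\mathbb Z$ splits into finitely many classes modulo this number. For each class choose a sufficiently small $\rho$ such that $t_0$ lies in the class. Let $t^*$ be the largest of these numbers $t_0$. Given $T$, use in each class the set $I=\{\ell:t_\ell\in T\}$. The result follows from \eqref{eq:onecl} and Lemma \ref{lem:max}.
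\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
For Part (a), by scaling it suffices to approximate a function $\phi\in\calF_1$. Fix $\eta\in(0,1)$.

We first treat large $\tau$. Take $K$ and $\chi$ from Lemma \ref{lem:env}. The function $\chi$ is uniformly continuous and $|\chi|\le1+K\gamma$. Choose $m\in(0,1]$ such that changing $t$ by at most $m$ changes $\chi(t)-K\psi(\tau-t)$ by at most $\eta$. Take $t^*$ from Lemma \ref{lem:set} for $m$ and $\eta/K$. For every integer $i$ let
\[
T_i:=\{t\in m\mathbb Z:\ t\ge t^*,\ i\eta\le\chi(t)<(i+1)\eta\}.
\]
Only finitely many of these sets are nonempty. For each of them let $f_i$ be the value function given by Lemma \ref{lem:set}, and put $f:=\max_i(i\eta+Kf_i)$. By Lemma \ref{lem:env},
\[
f\le\phi+\eta\ \text{ on }[0,\infty),\qquad f\ge\phi-3\eta\ \text{ on }[t^*+2,\infty).
\]

On $[0,t^*+2]$ we use finite Markov chains, which are processes with one state. Let $p>0$. Consider the chain that pays $1/(1+p)$ at each stage, continues with probability $1/(1+p)$, and otherwise is absorbed with payoff 0. Its value is $1/(1+pe^\tau)$. Take $p=e^{-t-1}$ and $p=e^{-t+1}$, multiply the payoffs by $2$ and $-2$ respectively, and let the prior pick each chain with probability $1/2$. The resulting value is $\omega(\tau-t)$, where
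\[
\omega(u)=\frac{\sinh1}{\cosh1+\cosh u}.
\]
Apply Lemma \ref{lem:env} to the well $\omega(0)-\omega$. For every $\tau_0$ we obtain a finite chain, with payoffs bounded by an absolute constant, whose value is at most $\phi$ everywhere and equals $\phi$ at $\tau_0$. By compactness, the maximum $g$ of finitely many of these values satisfies $g\le\phi$ everywhere and $g\ge\phi-\eta$ on $[0,t^*+2]$.

Thus $\max\{f,g\}$ is within $3\eta$ of $\phi$. By Lemma \ref{lem:max} it is the value of a process with five states, whose payoffs are bounded by a constant independent of $\phi$ and $\eta$. Together with Proposition \ref{prop:1}, this proves Part (a).

For Part (b), every function in $\overline\calV$ is bounded and uniformly continuous by Proposition \ref{prop:1}. Conversely, a bounded uniformly continuous function is the uniform limit of its mollifications, and each of these lies in some $\calF_L$.
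\end{proof}

\section{The Proof of Theorem \ref{thm:2}}

\emph{Necessity.} Given a rational process, backward induction over a long enough finite horizon computes a rational $c_k$ within $1/k$ of $v_{1-1/k}$. These discount factors correspond to $\tau=\ln k$, and the gaps between these points tend to 0. By Proposition \ref{prop:1}, the limit set is $[\liminf c_k,\limsup c_k]$.

\emph{The construction.} Let $(c_k)$ be bounded and computable. After an increasing rational affine change of payoffs, we may assume that $c_k\in[0.52,0.58]$. The function $B$ maps $[0,1]$ increasingly onto $[1/2,2-\sqrt2]$. So we can compute dyadic rationals $a_k\in[0,1)$ with $|B(a_k)-c_k|\le1/k$.

Take a deterministic counter machine (Minsky, 1967) that starts with empty counters and prints the binary expansions of $a_1,a_2,\dots$, each followed by a separator. At each step, every counter changes by at most one. The step depends only on the current instruction and on which counters are zero, and the instruction determines what is printed. By inserting delays we ensure that if $a_k$ is completed at step $t$, then $a_{k+1}$ is not completed before step $t^3$.

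Encode a configuration by listing the counters in unary, with a different letter for each counter, and then the instruction. A \emph{transcript} is the concatenation of the codes of configurations $0,\dots,t$. Its length $\ell_t$ satisfies $t<\ell_t=O(t^2)$. A counter that holds $n$ has held each of $1,\dots,n$, and therefore
\begin{equation}\label{eq:gaps}
\ell_{t+1}-\ell_t=O(\sqrt{\ell_t}).
\end{equation}

Consider a deterministic finite automaton with finitely many registers, whose updates and output are affine functions of the registers. It computes a recognizable function: use one block of coordinates $(1,\text{registers})$ for each of its states. Products of two registers may be kept as further registers, since they too evolve affinely. The following two functions are therefore recognizable, with rational entries.
\begin{itemize}
\item The function $\operatorname{out}(w)\in[0,1)$ is the last number completely printed by the instructions that appear in $w$, or 0 if there is none. The registers hold this number, the number being printed, and the weight of its next digit.
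\item The function $\operatorname{err}(w)$ is a nonnegative integer that vanishes exactly on transcripts. The finite control checks the syntax, checks the succession of instructions, and checks that $w$ ends with an instruction. A failure contributes 1. For each counter, the registers hold its value in the current configuration and the value prescribed by the previous configuration (initially 0). At the end of each configuration the squares of the differences are added to a running sum.
\end{itemize}
Let $h=\operatorname{out}-\operatorname{err}$. It equals $\operatorname{out}$ on transcripts and is negative elsewhere.

Attach to each letter an additional bit, which $h$ ignores. Let $\xi(w)\in[0,1)$ be the binary fraction formed by these bits. It is positively recognizable, and it vanishes on some word of each length. Apply Proposition \ref{prop:2} with rational $\theta$ and $\sqrt\rho$. Let $o_t$ be the output of the transcript of length $\ell_t$, and put $s=(8\eps)^{1/4}/\rho$. Words that are not transcripts contribute only $1/2$ to \eqref{eq:main}. Hence
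\begin{equation}\label{eq:rat}
v_\lambda=\sup_{t,\xi}\ b\big(o_t,\ \theta^{\ell_t}\xi/s\big)+o(1),
\end{equation}
where $\xi$ ranges over the multiples of $2^{-\ell_t}$ in $[0,1)$.

\emph{The limit set.} Fix $t$. For small $s$ the second argument in \eqref{eq:rat} is either 0 or at least 2, so this $t$ contributes $1/2$. It follows that $\limsup v_\lambda\le\limsup B(o_t)=\limsup c_k$.

Next, for small $s$ let $t=t(s)$ be the largest index with $\theta^{\ell_t}\ge s$. By \eqref{eq:gaps}, every point of $[0,1]$ is within $2^{-\ell_t}\theta^{-O(\sqrt{\ell_t})}=o(1)$ of one of the numbers $\theta^{\ell_t}\xi/s$. Therefore $v_\lambda\ge B(o_{t(s)})-o(1)$. As $\lambda\to1$, the index $t(s)$ runs through all large integers. We conclude that
\[
\limsup v_\lambda=\limsup c_k,\qquad\liminf v_\lambda\ge\liminf c_k.
\]

Finally, let $n_k$ be the length of the transcript that ends with the completion of $a_k$. The delays ensure that $n_{k+1}\ge4n_k$ for large $k$. Choose $\lambda$ so that $s=\theta^{3n_k}$, and recall that $\theta\le1/2$. For transcripts shorter than $n_k$, the second argument in \eqref{eq:rat} is either 0 or at least $(\theta/2)^{n_k}/s\ge2$. For transcripts of length at least $4n_k$, it is at most $\theta^{n_k}=o(1)$. All other transcripts have output $a_k$. Along these discount factors $v_\lambda\le B(a_k)+o(1)$, and so $\liminf v_\lambda=\liminf c_k$.

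\emph{The decision problem.} By the first paragraph, the limit exists if and only if a sequence computable from the process is Cauchy. This is a $\Pi^0_3$ condition.

For hardness, recall that finiteness of a computably enumerable set is $\Sigma^0_2$-complete (Soare, 1987). Every $\Pi^0_3$ statement can thus be effectively put in the form ``the uniformly enumerable sets $E_1,E_2,\dots$ are all finite''. Enumerate these sets together, with at most one new element at each step. Let $c_{2k}=2^{-i}$ if a new element enters $E_i$ at step $k$, and let all other terms be 0. This sequence converges if and only if the statement is true. The process above is obtained effectively from a program for $(c_k)$, which completes the proof. \qed

\section{Final Remarks}

One may ask whether the error in Theorem \ref{thm:1} can be removed, or at least made to vanish as $\lambda\to1$. It cannot: there is $\phi\in\calF_1$ such that $\limsup_{\lambda\to1}|v-\phi|>0$ for every $v\in\calV$.

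To see this, fix the states, the symbols, the actions, finite sets that contain the supports of $\mu$ and $q$, and an integer bound on the payoffs. These data define a family of processes with some number $d$ of bounded real parameters. By coupling, the value at every $\tau\le T$ is $O(e^T)$-Lipschitz in the parameters. For fixed $\eta$, the restrictions of the values to $[0,T]$ are therefore covered by $O(e^{dT})$ balls of radius $\eta/4$.

On the other hand, $\calF_1$ contains all sums of disjoint translates of a smooth bump of height $\eta$ and width $O(\sqrt\eta)$. For large $T$ this gives $2^{cT/\sqrt\eta}$ functions supported in $[T/2,T]$ at mutual distance $\eta$, where $c>0$ is an absolute constant. If $\eta$ is small in terms of $d$ and $T$ is large, one of them is at distance at least $\eta/4$ on $[T/2,T]$ from every value in the family. List the countably many families, each infinitely often and always with the same $\eta$, and place the corresponding functions on disjoint intervals. Their sum is the required $\phi$.

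We do not know the least number of states for which Theorem \ref{thm:1} holds, nor whether it holds for processes with one counter. Our results concern discounted values, and we leave open the corresponding characterization for finite horizons.

\end{document}
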